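# Goodness-of-fit tests for Markovian time series models: A short martingale proof of the limit theorem

Claude

*Autonomous unpublished manuscript*

We give a short proof of the limit theorem of Neumann and Paparoditis (2008) for the process that compares the empirical transition distribution of a time series with that of a fitted AR($p$) or ARCH($p$) model. One elementary martingale inequality controls both empirical processes that occur, and one application of dominated convergence accounts for all effects of estimation. No rate of decay of the dependence is used, and two moments of the innovations suffice. The original statement leaves two hypotheses implicit. We supply them and show that they cannot be dispensed with.

## 1. Introduction

A Markov model for a time series is a claim about its one-step transition law. It can be checked by comparing the transitions that were observed with those that the fitted model predicts. Let $Z_t=(X_{t-1},\ldots,X_{t-p})'$ and suppose that, under the null hypothesis, the variables $\varepsilon_t=w(Z_t,X_t,\theta)$ are i.i.d. innovations. The function $w$ is known, whereas $\theta$ and the distribution function $F$ of $\varepsilon_t$ are not. Given an estimator $\widehat\theta$, let $\widetilde F$ be the empirical distribution function of the residuals $w(Z_t,X_t,\widehat\theta)$, $1\le t\le n$. Neumann and Paparoditis (2008), cited below as NP, base a test on
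$$
U_n(x,y)=\frac1{\sqrt n}\sum_{t=1}^n I(Z_t\preceq x)\big[I(X_t\le y)-\widetilde F(w(Z_t,y,\widehat\theta))\big],
\qquad (x,y)\in\bar{\mathbb R}^p\times\bar{\mathbb R},
$$
where $\preceq$ is the coordinatewise order. Their main result, Theorem 3.1, is that $U_n$ has a continuous Gaussian limit in AR($p$) and ARCH($p$) models. This is the theorem we reprove. We do not treat its bootstrap counterpart.

The proof in NP combines covariance inequalities for each model, a fourth moment bound obtained by smoothing indicators, an anisotropic tiling lemma, the Bernstein inequality of Kallabis and Neumann (2006), a new central limit theorem for triangular arrays and a construction of the limit process. Of the three terms into which $U_n$ is split, the two that come from estimation are left to a technical report, which we have not seen.

Our proof uses none of these tools and treats all three terms. It rests on two observations. First, $U_n$ is essentially a function of $\widehat\theta$, of the empirical law of the $Z_t$, and of two martingale processes of the same form. On a suitable scale the conditional laws of $X_t$ are Hölder continuous with an integrable constant, so one plain dyadic chaining handles both processes. Second, the empirical law of the $Z_t$ is never multiplied by $\sqrt n$. The ergodic theorem is therefore all we need to know about it.

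Chaining with martingale inequalities is a well-established method; see Levental (1989), Bae and Levental (1995), Nishiyama (2000) and, for marked empirical processes, Escanciano (2007). Wu (2004) stresses that tightness of the martingale part of an empirical process does not involve the dependence structure. Residual empirical processes were analysed by chaining in Koul and Ossiander (1994) and Koul and Ling (2006). These papers are the closest to ours. A proof assembled from their general theorems would contain two separate chaining arguments, and their hypotheses and the linearization of $U_n$ would remain to be dealt with. Another route, through Doukhan, Massart and Rio (1995) or Dedecker, Kroll, Merlevède and Wendler (2026), needs a mixing rate as well as a bracketing central limit theorem. Our contribution is the reduction to Lemma 4.2 and Proposition 5.1 below, both of which have short direct proofs.

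Section 2 puts the two models in a common form, and Section 3 states the theorem. The equicontinuity lemma is proved in Section 4, and the remaining proofs are in Section 5.

## 2. Assumptions and the two classes of processes

Let $(\varepsilon_t)_{t\in\mathbb Z}$ be i.i.d. and centered, with $0<\mathrm E\varepsilon_t^2<\infty$. (NP require four moments in the first model below and eight in the second.) In both models
$$
X_t=T_{m_\theta(Z_t)}\varepsilon_t,\qquad w(z,y,\vartheta)=T_{-m_\vartheta(z)}y,\qquad \theta,\vartheta\in\mathbb R^k,
$$
where the $T_a$ are increasing homeomorphisms of $\bar{\mathbb R}$ with $T_aT_v=T_{a+v}$. We write $w(z,y)=w(z,y,\theta)$, and $b(z)$ denotes the gradient of $\vartheta\mapsto m_\vartheta(z)$ at $\theta$. When $F$ has a density $f$,
$$
F(T_au)-F(u)=\int_0^a\psi(T_vu)\,\mathrm dv, \tag{2.1}
$$
with $\psi$ as given below and $\psi(\pm\infty)=0$.

### 2.1. AR($p$) processes

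**(A1)** $(X_t)$ is the stationary solution of $X_t=\theta'Z_t+\varepsilon_t$, and $1-\theta_1z-\cdots-\theta_pz^p$ has no zero in the closed unit disc.

Here $T_au=u+a$, $m_\vartheta(z)=\vartheta'z$, $b(z)=z$ and $\psi=f$.

### 2.2. ARCH($p$) processes

Put $Y(z)=(1,z_1^2,\ldots,z_p^2)'$.

**(A1′)** $(X_t)$ is the stationary solution of $X_t=\sqrt{\theta'Y(Z_t)}\,\varepsilon_t$, where $\mathrm E\varepsilon_t^2=1$, $\theta_0>0$, $\theta_1,\ldots,\theta_p\ge0$ and $\theta_1+\cdots+\theta_p<1$.

Here $T_au=e^au$, $m_\vartheta(z)=\frac12\log\vartheta'Y(z)$, $b(z)=Y(z)/(2\theta'Y(z))$ and $\psi(u)=uf(u)$. If a fitted variance is not positive, we set the corresponding value of $w$ to zero.

### 2.3. The estimator and the innovation law

In both models $X_t$ is a square integrable function of $(\varepsilon_t,\varepsilon_{t-1},\ldots)$, and so the process is ergodic; see Brockwell and Davis (1991) and Bougerol and Picard (1992). Let $\mathrm E_t$ denote conditional expectation given $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$. Let $\pi$ be the law of $Z_t$. Since $|b(z)|\le C(1+|z|^2)$, the mean $\bar b=\int b\,\mathrm d\pi$ exists. Constants $C$ may change from line to line.

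The assumption on the estimator is that of NP.

**(A2)** $\sqrt n(\widehat\theta-\theta)=L_n+o_P(1)$, where $L_n=n^{-1/2}\sum_{t=1}^nl_t$ and $l_t=l(Z_t,X_t;\theta)$ is centered and square integrable.

NP do not specify their class of innovation laws, although their covariance formula contains a derivative of $F$. We use the following condition.

**(A3)** $F$ has a density, $\psi$ is bounded and, for each $y\in\bar{\mathbb R}$, $\psi$ is almost surely continuous at the point $w(Z_1,y)$.

This holds for every $\theta$ if $\psi$ is continuous and tends to zero at $\pm\infty$. For AR models, that is the condition NP state in their Theorem 4.1. If the process is not i.i.d., (A3) also admits densities with jumps, such as the uniform one.

## 3. The limit distribution of the test process

Define
$$
c(x,y)=\int_{\{z\preceq x\}}\psi(w(z,y))\,(b(z)-\bar b)\,\pi(\mathrm dz) \tag{3.1}
$$
and $g_t=g_{1,t}+g_{2,t}+g_{3,t}$, where
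$$
\begin{aligned}
g_{1,t}(x,y)&=I(Z_t\preceq x)\,[I(X_t\le y)-F(w(Z_t,y))],\\
g_{2,t}(x,y)&=l_t'\,c(x,y),\\
g_{3,t}(x,y)&=-\int_{\{z\preceq x\}}[I(\varepsilon_t\le w(z,y))-F(w(z,y))]\,\pi(\mathrm dz).
\end{aligned}
$$
The covariance function in NP is
$$
\Gamma((x_1,y_1),(x_2,y_2))=\sum_{t\in\mathbb Z}\operatorname{cov}(g_0(x_1,y_1),g_t(x_2,y_2)), \tag{3.2}
$$
and the conclusion of their theorem is the following.

**(C)** The series (3.2) converge and $U_n\xrightarrow{d}U$, where $U$ is a centered Gaussian process on $\bar{\mathbb R}^{p+1}$ with continuous paths and covariance function $\Gamma$.

Convergence refers to the supremum norm, as in van der Vaart and Wellner (1996). It implies convergence with respect to the projection $\sigma$-field used by NP.

**Theorem 3.1.** *Assume* (A1) *or* (A1′), *together with* (A2) *and* (A3).

(a) *If $\sum_{r\ge1}\|\mathrm E_0l_r\|_2<\infty$, then* (C) *holds.*

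(b) *For arbitrary $l$,* (C) *holds if and only if the series* (3.2) *converge and, for each $(x,y)$, the sequence $(L_n'c(x,y))^2$ is uniformly integrable.*

For all estimators mentioned in NP, $l_t$ is a martingale difference, so the sum in (a) is zero. Their proof also relies on a summability condition of this type, namely their (6.3). Part (b) gives (C) for every remaining $l$ for which it is true. Some restriction is unavoidable.

**Proposition 3.1.** *There is an* AR(1) *process with an estimator such that* (A1), (A2) *and* (A3) *hold and the series* (3.2) *converge, but* (C) *fails.*

**Remark 3.1.** NP write the integrand of (3.1) as $\dot F_\varepsilon(w(z,y,\theta))$, a symbol they do not define. In the AR model $\bar b=0$, and the integrand is minus the gradient of $F(w(z,y,\vartheta))$ at $\theta$. In the ARCH model the centering by $\bar b$ is needed. Indeed, $U_n$ does not change when $\widehat\theta$ is multiplied by a positive number, so $c$ must be orthogonal to $\theta$. Formula (3.1) has this property because $\theta'b\equiv1/2$.

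**Remark 3.2.** Condition (A3) includes every innovation density for which (C) holds throughout the parameter space. To see this, take a parameter that makes $(X_t)$ i.i.d., and use least squares. Then $w(z,y)$ does not depend on $z$, the covariance matrix of $l_0$ is nonsingular, and (3.2) reduces to its term $t=0$. A continuous Gaussian process is continuous in $L^2$, so (C) makes $g_0$ continuous in $L^2$. Since $g_{1,0}+g_{3,0}$ is continuous in $L^2$, the function $c$ must be continuous. By (3.1), $\psi$ is then continuous on $\bar{\mathbb R}$. We make no claim about densities outside (A3) at individual parameter values.

## 4. A maximal inequality and stochastic equicontinuity

The first lemma is a standard combination of an exponential supermartingale, as in Freedman (1975), with Jensen's inequality.

**Lemma 4.1.** *For $1\le i\le N$, let $(d_{i,t})_{1\le t\le n}$ be adapted, with $|d_{i,t}|\le1$. Put $S_i=\sum_t(d_{i,t}-\mathrm E_{t-1}d_{i,t})$ and $A_i=\sum_t\mathrm E_{t-1}|d_{i,t}|$. Then, for $0<\lambda\le1$,*
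$$
\mathrm E\max_i|S_i|\le\lambda^{-1}\log(2N)+\lambda\,\mathrm E\max_iA_i .
$$

**Proof.** Since $e^v\le1+v+v^2$ for $|v|\le1$, we have $\mathrm E_{t-1}e^{\pm\lambda d_{i,t}}\le\exp(\pm\lambda\mathrm E_{t-1}d_{i,t}+\lambda^2\mathrm E_{t-1}|d_{i,t}|)$. Successive conditioning gives
$$
\mathrm E\exp(\pm\lambda S_i-\lambda^2A_i)\le1. \tag{4.1}
$$
Sum over $i$ and both signs. Jensen's inequality yields $\mathrm E\max_i(\lambda|S_i|-\lambda^2A_i)\le\log(2N)$. □

Taking $\lambda=1$, we obtain in particular
$$
\mathrm E\max_i\sum_td_{i,t}\le\log(2N)+2\,\mathrm E\max_iA_i. \tag{4.2}
$$

**Lemma 4.2.** *Assume* (A1) *or* (A1′), *and let $\psi$ be bounded. Let $a:\mathbb R^p\times[-1,1]^k\to\mathbb R$ be continuous, with*
$$
a(z,\eta)^2\le C(1+|z|^2),\qquad |a(z,\eta)-a(z,\tilde\eta)|\le C(1+|z|^2)\,|\eta-\tilde\eta|.
$$
*Then the processes*
$$
W_n(x,u,\eta)=\frac1{\sqrt n}\sum_{t=1}^nI(Z_t\preceq x)\big[I(\varepsilon_t\le T_{a(Z_t,\eta)}u)-F(T_{a(Z_t,\eta)}u)\big]
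$$
*are stochastically equicontinuous on the compact space $\bar{\mathbb R}^{p+1}\times[-1,1]^k$.*

**Proof.** (i) *Choice of a scale.* Let $\nu$ be the law of $T_\alpha\varepsilon_1$, where $\alpha$ is a standard Cauchy variable independent of $\varepsilon_1$. This law has no atoms and charges every open interval. (In the ARCH case, note that $\varepsilon_1$ takes both signs.) For a nondegenerate interval $J$, the function $q(v)=P(T_v\varepsilon_1\in J)$ is Lipschitz with constant $2\|\psi\|_\infty$ by (2.1), and $\mathrm Eq(\alpha)=\nu(J)$. With $r=\nu(J)^{1/2}$ it follows that
$$
P(T_v\varepsilon_1\in J)\le2\|\psi\|_\infty r+\frac1r\int_v^{v+r}q\le C(1+v^2)\,\nu(J)^{1/2}. \tag{4.3}
$$
We identify $\bar{\mathbb R}$ with $[0,1]$ through the distribution function of $\nu$, and $[-1,1]$ with $[0,1]$ affinely. The index $s=(x,u,\eta)$ then ranges over a unit cube. Its closed dyadic subcubes of side $2^{-j}$ will be called cells of level $j$.

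(ii) *Oscillation within a cell.* Put $N_t(s)=I(Z_t\preceq x)I(\varepsilon_t\le T_{a(Z_t,\eta)}u)$, so that $W_n=n^{-1/2}\sum_t(N_t-\mathrm E_{t-1}N_t)$. Let $Q=J_1\times\cdots\times J_p\times[u_1,u_2]\times H$ be a cell of level $j$, and fix $\eta_0\in H$. As $s$ runs through $Q$, the threshold $T_{a(Z_t,\eta)}u$ runs through an interval $K_t$ determined by $Z_t$. By (2.1) and (4.3), the $F$-measure of $K_t$ is at most
$$
F(T_{a(Z_t,\eta_0)}u_2)-F(T_{a(Z_t,\eta_0)}u_1)+C(1+|Z_t|^2)2^{-j}\le C(1+|Z_t|^2)2^{-j/2}.
$$
Let $O_t(Q)$ be the indicator of the event that $\varepsilon_t\in K_t$ or that $X_{t-i}\in J_i$ for some $i\le p$. Then $|N_t(s)-N_t(\tilde s)|\le O_t(Q)$ for all $s,\tilde s\in Q$.

Since $m_\theta(z)^2\le C(1+|z|^2)$, inequality (4.3) also gives $\mathrm E_{t-1}I(X_t\in J)\le C(1+|Z_t|^2)2^{-j/2}$ for each of the $2^j$ dyadic intervals $J$ of level $j$. Hence, by (4.2),
$$
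\mathrm E\max_J\sum_{t=1}^nI(X_t\in J)\le C(j+n2^{-j/2}).
$$
By stationarity the same bound holds with $X_{t-i}$ in place of $X_t$. Put $j_n=\lfloor2\log_2n\rfloor$. For $1\le j\le j_n$ we have $n2^{-j/2}\ge1$, and therefore
$$
\mathrm E\max_{Q\text{ of level }j}\ \sum_{t=1}^n\mathrm E_{t-1}O_t(Q)\le Cjn2^{-j/2}. \tag{4.4}
$$

(iii) *Chaining.* Let $\Delta_j$ be the largest increment of $W_n$ between two points of the grid of mesh $2^{-j-1}$ that lie in a common cell of level $j$. There are at most $e^{Cj}$ such pairs. Lemma 4.1 with $\lambda=2^{j/4}/\sqrt n$, together with (4.4), gives
$$
\mathrm E\Delta_j\le Cj2^{-j/4},\qquad 1\le j\le j_n .
$$
Within any cell of level $j_n$, the oscillation of $W_n$ is at most
$$
\Delta^*=n^{-1/2}\max_{Q\text{ of level }j_n}\sum_{t=1}^n\big(O_t(Q)+\mathrm E_{t-1}O_t(Q)\big),
$$
and $\mathrm E\Delta^*\le Cj_n/\sqrt n$ by (4.2) and (4.4).

Suppose that $|s-\tilde s|_\infty\le2^{-j}$. Round both points down to the grids of mesh $2^{-i}$, $j\le i\le j_n$. The two coarsest roundings share a cell of level $j$, so $|W_n(s)-W_n(\tilde s)|\le3\sum_{i=j}^{j_n}\Delta_i+2\Delta^*$. Consequently,
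$$
\limsup_{n\to\infty}\ \mathrm E\sup_{|s-\tilde s|_\infty\le2^{-j}}|W_n(s)-W_n(\tilde s)|\le C\sum_{i\ge j}i2^{-i/4},
$$
and the right-hand side tends to zero as $j\to\infty$. □

## 5. Proofs of the main results

Besides the ergodic theorem and Skorokhod's representation in $\mathbb R^p$, we use three textbook facts.

**(F1)** If $(D_t)$ is a stationary, ergodic, square integrable martingale difference sequence, then $n^{-1/2}\sum_{t=1}^nD_t\xrightarrow{d}\mathcal N(0,\mathrm ED_0^2)$ (Billingsley (1961)).

**(F2)** A stochastically equicontinuous sequence of bounded processes on a compact metric space, with tight marginals, has a subsequence that converges in distribution to a process with continuous paths (van der Vaart and Wellner (1996), 1.3.9, 1.5.7 and 1.5.8).

**(F3)** Let $\Xi_n\xrightarrow{d}\Xi$ in a metric space, where $\Xi$ is tight and takes values in a set $\mathbb D_0$. If $\Phi_n(\xi_n)\to\Phi(\xi)$ whenever $\xi_n\to\xi\in\mathbb D_0$, then $\Phi_n(\Xi_n)\xrightarrow{d}\Phi(\Xi)$ (ibid., Theorem 1.11.1).

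Write $G_n=n^{-1/2}\sum_{t=1}^ng_t$. The next result reduces the theorem to the finite-dimensional distributions of $G_n$.

**Proposition 5.1.** *Under the assumptions of Theorem* 3.1, *suppose that $L_n=O_P(1)$. Then every subsequence has a further subsequence along which $U_n$ and $G_n$ converge in distribution to the same process, and this process has continuous paths.*

**Proof.** (i) *Rewriting $U_n$.* Put $\delta(z,\eta)=\rho(\eta'b(z))$, where $\rho(v)=v$ in the AR model and $\rho(v)=\frac12\log\max(1+2v,\frac12)$ in the ARCH model. The function $\rho$ is Lipschitz, vanishes at zero and has derivative one there. Moreover,
$$
m_{\theta+\eta}(z)=m_\theta(z)+\delta(z,\eta)\qquad\text{if }|\eta'b(z)|\le1/4. \tag{5.1}
$$
Lemma 4.2, applied with $a=-m_\theta$ and with $a=\delta$, shows that
$$
M_n(x,y)=\frac1{\sqrt n}\sum_{t=1}^ng_{1,t}(x,y),\qquad
V_n(u,\eta)=\frac1{\sqrt n}\sum_{t=1}^n\big[I(\varepsilon_t\le T_{\delta(Z_t,\eta)}u)-F(T_{\delta(Z_t,\eta)}u)\big]
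$$
are stochastically equicontinuous. Their marginals have second moments at most one.

Let $h_n=\sqrt n(\widehat\theta-\theta)$ and $\delta_t=\delta(Z_t,h_n/\sqrt n)$. As $b$ is $\pi$-integrable, $nP(|b(Z_1)|>\epsilon\sqrt n)=o(\sqrt n)$ for every $\epsilon>0$. Since $h_n=O_P(1)$, identity (5.1) applies at $(Z_t,h_n/\sqrt n)$ for all but $o_P(\sqrt n)$ indices $t\le n$. Thus, for all but $o_P(n^{3/2})$ pairs $(s,t)$ and simultaneously for all $y$,
$$
I\big(w(Z_s,X_s,\widehat\theta)\le w(Z_t,y,\widehat\theta)\big)=I\big(\varepsilon_s\le T_{\delta_s-\delta_t}w(Z_t,y)\big).
$$
Each pair has weight at most $n^{-3/2}$ in $U_n$. Writing $\pi_n$ for the empirical law of $Z_1,\ldots,Z_n$, we obtain, uniformly in $(x,y)$,
$$
U_n=\Phi_n(M_n,V_n,h_n,\pi_n)+o_P(1). \tag{5.2}
$$
Here, with $\eta=h/\sqrt n$ and $w=w(z,y)$,
$$
\begin{aligned}
\Phi_n(M,V,h,\mu)(x,y)=M(x,y)-\iint I(z\preceq x)\Big\{&V(T_{-\delta(z,\eta)}w,\eta)\\
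&+\sqrt n\big[F(T_{\delta(\tilde z,\eta)-\delta(z,\eta)}w)-F(w)\big]\Big\}\,\mu(\mathrm dz)\,\mu(\mathrm d\tilde z),
\end{aligned}
$$
and $\Phi_n=0$ if $\eta\notin[-1,1]^k$. The arguments $M$ and $V$ are bounded Borel functions, with the supremum norm. For $\mu$ we use the Mallows metric of order two, in which convergence means weak convergence together with convergence of second moments. By the ergodic theorem, $\pi_n\to\pi$ almost surely in this metric.

(ii) *A deterministic limit.* Define
$$
\Phi(M,V,h)(x,y)=M(x,y)+h'c(x,y)-\int_{\{z\preceq x\}}V(w(z,y),0)\,\pi(\mathrm dz).
$$
Let $(M^n,V^n,h^n,\mu^n)\to(M,V,h,\pi)$ be a nonrandom sequence, with $M$ and $V$ continuous, and let $(x_n,y_n)\to(x,y)$. We claim that
$$
\Phi_n(M^n,V^n,h^n,\mu^n)(x_n,y_n)\to\Phi(M,V,h)(x,y). \tag{5.3}
$$
Choose $(\zeta_n,\tilde\zeta_n)\sim\mu^n\otimes\mu^n$ converging almost surely to $(\zeta,\tilde\zeta)\sim\pi\otimes\pi$, and regard the double integral as an expectation. Almost surely, the following three limits hold.

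- The indicator tends to $I(\zeta\preceq x)$, because $\pi$ has continuous marginals.
- The term containing $V^n$ tends to $V(w(\zeta,y),0)$.
- The term containing $\sqrt n$ tends to $\psi(w(\zeta,y))\,h'(b(\tilde\zeta)-b(\zeta))$, by (2.1), (A3) and the relation $\rho(v)\sim v$.

The integrand is bounded by $C(1+|\zeta_n|^2+|\tilde\zeta_n|^2)$, which converges in $L^1$. Dominated convergence gives (5.3). On a compact metric space, convergence along all convergent sequences implies that the convergence is uniform and the limit continuous.

(iii) *Conclusion.* By (F2), every subsequence has a further one along which $(M_n,V_n,h_n,\pi_n)$ converges in distribution to some $(M,V,h,\pi)$ with $M$ and $V$ continuous. By (5.2), step (ii) and (F3), $U_n$ converges along it to the continuous process $\Phi(M,V,h)$. So does $G_n=\Phi(M_n,V_n,L_n)$, since $\Phi$ is a bounded linear map and $h_n-L_n=o_P(1)$. □

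**Proof of Theorem 3.1(a).** We use the decomposition of Gordin (1969). Let $\xi_t$ be a linear combination of finitely many $g_t(x_i,y_i)$ and of the coordinates of $l_t$. As $g_{1,t}$ and $g_{3,t}$ are martingale differences, $\sum_{r\ge1}\|\mathrm E_0\xi_r\|_2<\infty$. For two such combinations, $|\operatorname{cov}(\tilde\xi_0,\xi_r)|\le\|\tilde\xi_0\|_2\|\mathrm E_0\xi_r\|_2$, so the series (3.2) converge.

Put $\chi_t=\sum_{r\ge1}\mathrm E_t\xi_{t+r}$. Then $D_t=\xi_t+\chi_t-\chi_{t-1}$ satisfies the hypotheses of (F1), and $\sum_{t=1}^n(D_t-\xi_t)$ is bounded in $L^2$. Hence $n^{-1/2}\sum_{t=1}^n\xi_t$ is asymptotically normal with variance
$$
\mathrm ED_0^2=\lim_{n\to\infty}\frac1n\operatorname{var}\Big(\sum_{t=1}^n\xi_t\Big)=\sum_{t\in\mathbb Z}\operatorname{cov}(\xi_0,\xi_t).
$$
Thus $L_n=O_P(1)$, and the finite-dimensional distributions of $G_n$ have centered Gaussian limits with covariance $\Gamma$. Proposition 5.1 gives (C). □

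This completes the proof for the estimators considered in NP. For an arbitrary $l$ we need mixing, though without any rate.

**Lemma 5.1.** *Assume* (A1) *or* (A1′), *and let $F$ have a density. Then $\pi$ has a density. There are also numbers $\beta_r\to0$ such that $|\mathrm E(AB)-\mathrm EA\,\mathrm EB|\le\beta_r$ whenever $A$ is $\mathcal F_0$-measurable, $B$ is a function of $(X_t)_{t\ge r}$, and both are complex variables of modulus at most one.*

**Proof.** Given $Z_1=z$, the vector $(X_1,\ldots,X_p)$ has the density
$$
f_z(x)=\prod_{t=1}^pf(w(z_t,x_t))\,\partial_yw(z_t,x_t),
$$
where the $z_t$ are the lag vectors formed from $z$ and $x$. So $\pi$ has a density. If $f$ is continuous, Scheffé's lemma shows that $z\mapsto f_z$ is continuous in $L^1$. This extends to every $f$, since replacing $f$ by a continuous density $\tilde f$ moves each $f_z$ by at most $p\|f-\tilde f\|_1$.

Let $(\tilde X_t)$ be the stationary solution obtained by replacing $(\varepsilon_t)_{t\le0}$ with an independent copy. Then $X_t-\tilde X_t\to0$ in probability. In the AR model, this is because the difference solves the stable homogeneous recursion. In the ARCH model, $d_t=\mathrm E|X_t^2-\tilde X_t^2|$ satisfies $d_t\le\sum_{i=1}^p\theta_id_{t-i}$ for $t\ge1$, so $d_t\to0$. As $X_t$ and $\tilde X_t$ have the same sign, $\mathrm E(X_t-\tilde X_t)^2\le d_t$.

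By the Markov property, $\mathrm E_{r-1}B=\phi(Z_r)$ for a function $\phi$ with $|\phi(z)-\phi(\tilde z)|\le\|f_z-f_{\tilde z}\|_1$. Since $\tilde Z_r$ is independent of $\mathcal F_0$,
$$
|\mathrm E(AB)-\mathrm EA\,\mathrm EB|=\big|\mathrm E[A(\phi(Z_r)-\phi(\tilde Z_r))]\big|\le\mathrm E\|f_{Z_r}-f_{\tilde Z_r}\|_1=:\beta_r .
$$
Tightness of $(Z_r)$ and uniform continuity on compact sets give $\beta_r\to0$. □

**Proof of Theorem 3.1(b).** Both sides of the equivalence include the convergence of (3.2), so we assume it. The covariance function of $G_n$ is a Cesàro mean of the partial sums and therefore tends to $\Gamma$. By (4.1) with $\lambda=n^{-1/2}$, the variables $G_n(x,y)-L_n'c(x,y)$ have bounded fourth moments. Hence $L_n'c(x,y)$ is bounded in $L^2$, and its square is uniformly integrable exactly when $G_n(x,y)^2$ is.

(i) *Reduction to $L_n=O_P(1)$.* Suppose that $v'c(x,y)=0$ for all $(x,y)$. Then, for each $y$, we have $\psi(w(z,y))\,v'(b(z)-\bar b)=0$ for $\pi$-almost all $z$. Integrating the absolute value over $y$ shows that $v'b$ is $\pi$-almost surely constant. As $\pi$ has a density, $v=0$ in the AR model, and $v$ is a multiple of $\theta$ in the ARCH model.

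In the AR model the vectors $c(x,y)$ thus span $\mathbb R^k$, and $L_n=O_P(1)$. In the ARCH model they span $\theta^\perp$, so $\Pi L_n=O_P(1)$, where $\Pi$ is the orthogonal projection onto $\theta^\perp$. By the ergodic theorem, $\kappa_n=|\theta|^2/(\theta'\widehat\theta)\to1$ in probability, and
$$
\sqrt n(\kappa_n\widehat\theta-\theta)=\kappa_n\Pi\sqrt n(\widehat\theta-\theta)=\Pi L_n+o_P(1).
$$
We may therefore replace $(\widehat\theta,l)$ by $(\kappa_n\widehat\theta,\Pi l)$. This leaves $G_n$ unchanged, and also $U_n$ when $\kappa_n>0$. Proposition 5.1 now applies in both models. It shows that (C) is equivalent to the convergence of the finite-dimensional distributions of $G_n$ to the centered Gaussian laws with covariance $\Gamma$.

(ii) *Necessity.* Under (C), $G_n(x,y)$ converges in distribution, and its second moment converges to that of the limit. Its squares are therefore uniformly integrable.

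(iii) *Sufficiency.* This is the central limit theorem of Denker (1986), for which we include a proof. Let $\Sigma_n$ be a linear combination of values of $G_n$. Let $\varphi_n$ be its characteristic function and $\sigma^2$ its limiting variance. Fix $N$. In $\{1,\ldots,n\}$ choose $N$ blocks of length $m=\lfloor n/N-n^{1/4}\rfloor$, separated by gaps of length $\lfloor n^{1/4}\rfloor$. The $O(n^{1/4})$ omitted summands contribute $o_P(1)$ to $\Sigma_n$. Lemma 5.1 and $m/n\to1/N$ then give
$$
\varphi_n(v)-\varphi_m(v/\sqrt N)^N\to0\qquad(n\to\infty).
$$
By uniform integrability, $\varphi_m(u)=1-\frac12u^2\mathrm E\Sigma_m^2+o(u^2)$ as $u\to0$, uniformly in $m$. Letting first $n$ and then $N$ tend to infinity, we obtain $\varphi_n(v)\to e^{-\sigma^2v^2/2}$. □

**Proof of Proposition 3.1.** Herrndorf (1983) constructed an orthonormal stationary sequence with tight partial sums. We adapt his idea so that the sequence is a function of $(X_{t-1},X_t)$.

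(i) *The model.* Let $\theta=1/4$, $a_i=4^{i^2}$ and $q_i=a_i^{-5}$ for $i\ge1$. Take i.i.d. innovations $\varepsilon_t=\tau_t+\sum_ia_i\sigma_{i,t}$. Here $\tau_t$ has the triangular density on $[-1,1]$ and is independent of $(\sigma_{i,t})_i$. Each $\sigma_{i,t}$ takes the values $\pm1$ with probability $q_i/2$ each and is zero otherwise, and for given $t$ at most one of them is nonzero. Then (A1) and (A3) hold, and $\mathrm E\varepsilon_t^4<\infty$.

With $\mathsf B$ the backward shift, put
$$
\gamma_{i,t}=q_i^{-1/2}2^{-i}(1+\mathsf B)^{i-1}\sigma_{i,t},\qquad \gamma_t=\sum_{i\ge1}\gamma_{i,t}.
$$
The sum converges in $L^{4/3}$, since $\|\gamma_{i,t}\|_{4/3}\le q_i^{1/4}$. The sequences $(1-\mathsf B)\gamma_{i,t}$ are mutually orthogonal. Their spectral densities, relative to unit white noise, are $\sin^2(\lambda/2)\cos^{2i-2}(\lambda/2)$, and these sum to one almost everywhere. Hence $e_t=\gamma_t-\gamma_{t-1}$ is an orthonormal sequence.

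(ii) *Recovering $\gamma_t$ from $X_t$.* Since $X_t=\sum_{j\ge0}4^{-j}\varepsilon_{t-j}$,
$$
4^{i-1}X_t/a_i=\sum_{j=0}^{i-1}4^{i-1-j}\sigma_{i,t-j}+R_1+R_2+R_3 .
$$
The older jumps of size $a_i$ contribute $R_1$, and $|R_1|\le1/3$. The smaller jumps and the $\tau_s$ contribute $R_2$, and $|R_2|\le C4^{-i}$. The larger jumps contribute $R_3$, and $\mathrm E|R_3|\le C4^ia_i^{-1}a_{i+1}^{-4}\le C4^{-7i}q_i$.

For large $i$, and outside an event of probability $C4^{-7i}q_i$, the displayed sum is therefore the integer nearest to the left-hand side. This integer determines the digits $\sigma_{i,t-j}$, $j<i$, and hence $\gamma_{i,t}$. As $|\gamma_{i,t}|\le q_i^{-1/2}$, we get $\|\gamma_{i,t}-\mathrm E(\gamma_{i,t}\mid X_t)\|_2^2\le C4^{-7i}$. Thus $r_t=\gamma_t-\mathrm E(\gamma_t\mid X_t)$ lies in $L^2$, and so does the centered variable
$$
l_t^*=\mathrm E(\gamma_t\mid X_t)-\mathrm E(\gamma_{t-1}\mid X_{t-1})=e_t-(r_t-r_{t-1}).
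$$

(iii) *Two covariance functions for one statistic.* The least squares estimator satisfies (A2) with $l_t=X_{t-1}\varepsilon_t/\mathrm EX_0^2$. For this choice $g_t\in L^4$, and (C) holds by Theorem 3.1(a). Since $\sum_{t=1}^nl^*_t=O_P(1)$, the same estimator also satisfies (A2) with $l_t+l_t^*$.

For the second choice, $g_t$ is replaced in (3.2) by $g_t+c\,(e_t-r_t+r_{t-1})$. The terms that contain $r$, and the cross terms between $g$ and $e$, telescope. Their boundary terms tend to zero, because covariances between functions of an i.i.d. sequence lying in conjugate $L^q$ spaces vanish as the lag grows. So the series converges to
$$
\Gamma((x_1,y_1),(x_2,y_2))+c(x_1,y_1)\,c(x_2,y_2).
$$
By step (i) of the preceding proof, $c\not\equiv0$. The process $U_n$ has not changed, so (C) fails for the second choice. □

## References

Bae, J. and Levental, S. (1995). Uniform CLT for Markov chains and its invariance principle: A martingale approach. *J. Theoret. Probab.* **8** 549–570.

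Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.* **12** 788–792.

Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. *J. Econometrics* **52** 115–127.

Brockwell, P.J. and Davis, R.A. (1991). *Time Series: Theory and Methods*, 2nd ed. New York: Springer.

Dedecker, J., Kroll, M., Merlevède, F. and Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

Denker, M. (1986). Uniform integrability and the central limit theorem for strongly mixing processes. In *Dependence in Probability and Statistics* (E. Eberlein and M.S. Taqqu, eds.). Boston: Birkhäuser.

Doukhan, P., Massart, P. and Rio, E. (1995). Invariance principles for absolutely regular empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* **31** 393–427.

Escanciano, J.C. (2007). Weak convergence of non-stationary multivariate marked processes with applications to martingale testing. *J. Multivariate Anal.* **98** 1321–1336.

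Freedman, D.A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

Gordin, M.I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* **10** 1174–1176.

Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. *Ann. Probab.* **11** 809–813.

Kallabis, R.S. and Neumann, M.H. (2006). An exponential inequality under weak dependence. *Bernoulli* **12** 333–350.

Koul, H.L. and Ling, S. (2006). Fitting an error distribution in some heteroscedastic time series models. *Ann. Statist.* **34** 994–1012.

Koul, H.L. and Ossiander, M. (1994). Weak convergence of randomly weighted dependent residual empiricals with applications to autoregression. *Ann. Statist.* **22** 540–562.

Levental, S. (1989). A uniform CLT for uniformly bounded families of martingale differences. *J. Theoret. Probab.* **2** 271–287.

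Neumann, M.H. and Paparoditis, E. (2008). Goodness-of-fit tests for Markovian time series models: Central limit theory and bootstrap approximations. *Bernoulli* **14** 14–46. arXiv:0803.0835.

Nishiyama, Y. (2000). Weak convergence of some classes of martingales with jumps. *Ann. Probab.* **28** 685–712.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Wu, W.B. (2004). Empirical processes of dependent random variables. arXiv:math/0412267.
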